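\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On kernel lower bounds for dynamic vector bin packing:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Bevern, Melnikov, Smirnov, and Tsidulko showed that, unless the polynomial
hierarchy collapses, the $600/599$-gap version of dynamic vector bin packing has
no kernel of size polynomial in the number of simultaneously active requests plus
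the number of distinct request sizes. We give a short proof that takes only the
NP-completeness of satisfiability as given. It covers every gap below $3/2$, uses
one dimension, two bins, and two request sizes, and assumes only $\NP\ne\coNP$.
Combined with a theorem of Dell and van Melkebeek, the same reduction excludes
polynomial-size $\alpha$-approximate kernels for $\alpha<3/2$, unless
$\coNP\subseteq\NP/\poly$.
\end{abstract}

\section{Introduction}

In dynamic bin packing, which goes back to Coffman, Garey, and
Johnson~\cite{CGJ83}, an item occupies its bin for a limited time. The vector
version models the placement of virtual machines on servers with several
resources.

\begin{problem}[Dynamic vector bin packing (DVBP)]\mbox{}\\
\emph{Input:} A capacity $b\in\N^d$ and a list of \emph{requests}. Request~$i$ has
a size $a^{(i)}\in\N^d$ with $a^{(i)}\le b$, a start time $s^{(i)}\in\N$, and an
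end time $e^{(i)}\in\N$. It is \emph{active} at time~$t$ if
$s^{(i)}\le t<e^{(i)}$.\\
\emph{Find:} An assignment of the requests to as few bins as possible such that,
in each bin and at each time, the sizes of the active requests sum to at most~$b$
in every component.
\end{problem}

\begin{definition}[flavor, height]
The distinct request sizes in an instance are its \emph{flavors}, and $\phi$ is
their number. The \emph{height}~$h$ is the largest number of simultaneously active
requests.
\end{definition}

\begin{example}
Let $d=1$ and $b=11$, and allow the flavors $3$ and~$4$. Six simultaneous requests
can share two bins only if each bin takes three of them, including one of size~$3$.
If one request ends and another starts at the same moment, then the new one must
enter the bin that the old one left. Our reduction is built on these two effects.
\end{example}

Van Bevern et al.~\cite[Theorem~3.2]{BMST} proved that, for $\alpha\le600/599$, a
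kernel of size polynomial in $h+\phi$ for the $\alpha$-gap version of DVBP would
collapse the polynomial hierarchy. They also conjectured that there are no
$\alpha$-approximate kernels of such size for $\alpha<600/599$
\cite[Conjecture~3.3]{BMST}.

Their proof places independent two-dimensional packing instances one after another
in time, and it draws on two deep results. The gap comes from Ray's
reduction~\cite{Ray21} from maximum 3-dimensional matching, and hence from the PCP
theorem. The collapse comes from Drucker's theorem~\cite{Dru12} on compressing the
AND of many instances. Fomin and Golovach~\cite{FG26} recently found simpler
proofs, for deterministic compression and under the weaker assumption
$\NP\ne\coNP$, of both Drucker's theorem and the earlier OR theorem of Fortnow and
Santhanam~\cite{FS11}. Their AND proof still needs isolation by linear hashing,
whereas their OR proof needs only branching and the pigeonhole principle.

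Hwang~\cite[Proposition~C.1]{Hwa26} showed that scheduling jobs with fixed time
intervals is strongly NP-hard for two identical machines and one resource. This is
the two-bin case of DVBP with $d=1$. Our reduction implies that hardness too. We
claim no novelty for this consequence and have not compared the two constructions.
What matters here is that the height and the number of flavors stay small.

\paragraph{Our results and outline of this work}
We let two almost full bins carry one truth assignment through time, and test the
clauses of a formula against it one by one. The gap is then simply that between two
and three bins, and the height does not depend on the number of clauses. This makes
the PCP theorem, Ray's reduction, and the AND theorem unnecessary.

Section~\ref{sec:prel} fixes notation and proves the one fact about satisfiability
that the main theorem needs, using the pigeonhole argument of Fomin and Golovach.
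Section~\ref{sec:exact} gives the reduction and obtains the theorem of van Bevern
et al.\ for all $\alpha<3/2$, assuming $\NP\ne\coNP$. Section~\ref{sec:approx}
deduces their conjecture, assuming $\coNP\not\subseteq\NP/\poly$.

\section{Preliminaries}\label{sec:prel}

\subsection{Gap problems and data reduction}

We write $\OPT(I)$ for the least number of bins needed by a DVBP instance~$I$.
Throughout, $\alpha\ge1$ is a constant and lengths are measured in bits. The
following notions are those used in~\cite{BMST}, specialized to DVBP.

\begin{definition}
An instance of \emph{$\alpha$-gap DVBP} is a pair $(I,r)$ that satisfies either
$\OPT(I)\le r$ (a \emph{yes-instance}) or $\OPT(I)>\alpha r$ (a
\emph{no-instance}). The problem has a \emph{kernel of size polynomial in
$h+\phi$} if a deterministic polynomial-time algorithm turns each instance into
one with the same answer and of length $\poly(h+\phi)$.
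\end{definition}

\begin{definition}[Lokshtanov et al.~\cite{LPRS17}]
DVBP has an \emph{$\alpha$-approximate kernel of size polynomial in $h+\phi$} if
there are two deterministic polynomial-time algorithms as follows. One maps an
instance~$I$ to an instance~$I'$ of length $\poly(h+\phi)$. The other receives $I$,
$I'$, and a packing of~$I'$. If that packing has at most $\beta\cdot\OPT(I')$ bins,
it returns a packing of~$I$ with at most $\alpha\beta\cdot\OPT(I)$ bins.
\end{definition}

\subsection{Hardness of data reduction}

All formulas are in conjunctive normal form, and clauses are sets of literals. A
formula comes with a list $x_1,\dots,x_n$ of $n\ge1$ variables, which need not all
occur in it. We view assignments as strings in $\{0,1\}^n$. Two formulas are
\emph{equisatisfiable} if both or neither are satisfiable.

The next proposition follows from the work of Fomin and Golovach~\cite{FG26}. The
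proof is their search tree pruning~\cite[Section~4]{FG26}. We phrase it with added
clauses, so that the variable set never changes and no composition of instances is
needed.

\begin{proposition}\label{prop:sat}
Suppose that a deterministic polynomial-time algorithm~$K$ maps each formula on
$n$~variables to a string of length $\poly(n)$, and that formulas with the same
image are equisatisfiable. Then $\NP=\coNP$.
\end{proposition}

\begin{proof}
Since satisfiability is NP-complete~\cite{Coo71}, it suffices to recognize
unsatisfiable formulas in nondeterministic polynomial time. Let $F$ have
$n$~variables, and let the integer $p=p(n)\ge1$ be the polynomial bound on the
output length of~$K$. For $u\in\{0,1\}^j$ with $1\le j\le n$, let $D_u$ be the
clause on $x_1,\dots,x_j$ that is violated exactly by the assignments starting
with~$u$. For a formula~$G$ and a set~$S$ of such strings, let
$G_S:=G\wedge\bigwedge_{u\in S}D_u$.

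Start with $G:=F$ and with the set~$P$ containing just the empty string. Perform
$n$~rounds, each consisting of two steps.
\begin{enumerate}
\item Replace each $u\in P$ by $u0$ and~$u1$.
\item While $|P|>p$, guess sets $S,S'\subseteq P$ and a string
  $u\in S\setminus S'$. Reject if $K(G_S)\ne K(G_{S'})$. Otherwise, add $D_u$
  to~$G$ and remove $u$ from~$P$.
\end{enumerate}
After the last round, $P\subseteq\{0,1\}^n$. Accept if and only if no member of~$P$
satisfies~$G$.

We always have $|P|\le2p$, and at most $np$ clauses are added, so the running time
is polynomial. Some run completes all rounds: if $|P|>p$, then $P$ has at least
$2^{p+1}$ subsets, while there are fewer strings of length at most~$p$, so a
successful guess exists.

Every satisfying assignment of~$G$ starts with a member of~$P$ at all times,
because $u$~is removed in step~2 only when $D_u$ is added. Thus a run that
completes all rounds accepts exactly if its final~$G$ is unsatisfiable.

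It remains to check that adding~$D_u$ keeps a satisfiable~$G$ satisfiable. Let
$\sigma$ satisfy~$G$. If $\sigma$ does not start with~$u$, then it satisfies
$G\wedge D_u$. If it does, then it satisfies~$G_{S'}$, since $u\notin S'$ and all
strings in~$P$ have equal length. Hence $G_S$ is satisfiable, and so is its
subformula $G\wedge D_u$. The final~$G$ is therefore equisatisfiable with~$F$.
\end{proof}

\section{Classification results}

This section derives the lower bounds for exact and for approximate kernels from a
single reduction.

\subsection{Non-existence of polynomial-size kernels}\label{sec:exact}

\begin{theorem}\label{thm:main}
Let $1\le\alpha<3/2$. Unless $\NP=\coNP$, there is no kernel of size polynomial in
$h+\phi$ for $\alpha$-gap DVBP, even if the inputs are restricted to $d=1$, $r=2$,
$\phi\le2$, and $b\le h^2$.
\end{theorem}

Since $600/599<3/2$, and since $\NP=\coNP$ collapses the polynomial hierarchy, this
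contains \cite[Theorem~3.2]{BMST}. We obtain it from the following lemma.

\begin{lemma}\label{lem:red}
From a formula~$F$ on $n$~variables, one can compute in polynomial time a DVBP
instance~$I(F)$ with $d=1$, $h=2n+2$, $\phi\le2$, and $b\le h^2$ such that $F$ is
satisfiable if and only if $\OPT(I(F))\le2$.
\end{lemma}

\begin{proof}
We begin with the folklore translation of satisfiability into set splitting. Add a
new variable~$x_0$, put $q:=n+1$, and let $V$ be the set of the $2q$ literals on
$x_0,\dots,x_n$. Let the family~$\mathcal C$ consist of the sets
\[
  \{x_i,\bar x_i\}\ \text{ for } 0\le i\le n
  \qquad\text{and}\qquad
  C\cup\{x_0\}\ \text{ for each clause $C$ of $F$.}
\]
A partition $V=V_1\uplus V_2$ \emph{splits} a set if both parts meet it. A
partition that splits all pairs $\{x_i,\bar x_i\}$ is a truth assignment, with the
part containing~$x_0$ read as the false literals. It splits $C\cup\{x_0\}$ exactly
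if $C$ contains a true literal. So $F$ is satisfiable if and only if some partition
splits every member of~$\mathcal C$.

\medskip\noindent\emph{Construction.}
Start from the set~$V$. For each member of~$\mathcal C$ in turn, delete the
literals outside that member one at a time, and then put them back one at a time.
This yields sets $L_1,\dots,L_T\subseteq V$ with $T\le1+4q|\mathcal C|$ such that
\begin{enumerate}
\item[(a)] consecutive sets differ in exactly one literal, and
\item[(b)] each member of~$\mathcal C$ equals some~$L_t$, and each~$L_t$ is a
  superset of a member of~$\mathcal C$.
\end{enumerate}
By~(b), $F$ is satisfiable if and only if some partition splits every~$L_t$.

For each literal $\ell\in V$, cut $\{1,\dots,T\}$ into maximal intervals on which
either always $\ell\in L_t$ or always $\ell\notin L_t$. For each of these
intervals, create one \emph{request of~$\ell$} that is active exactly there. In the
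first case it is \emph{light} and has size~$q$. In the second case it is
\emph{heavy} and has size~$q+1$. The capacity is
\[
  b:=q(q+1)-1.
\]
At each time $t\in\{1,\dots,T\}$, every literal has exactly one active request, and
the light ones are those of the literals in~$L_t$. Thus $h=2q$, $\phi\le2$, and
$b\le h^2$.

Any $q+1$ requests have total size at least $q(q+1)>b$, and so do $q$~heavy
requests. Any $q$~requests that include a light one have total size at most~$b$.
Hence, for an assignment of the requests to two bins and $t\in\{1,\dots,T\}$,
\begin{equation}\label{eq:key}
  \parbox{0.8\textwidth}{the capacity is respected at time~$t$ if and only if each
  bin holds exactly $q$~active requests, at least one of which is light.}
  \tag{$*$}
\end{equation}

\medskip\noindent\emph{Correctness.}
Suppose that $V_1\uplus V_2$ splits every~$L_t$. Then it splits every pair
$\{x_i,\bar x_i\}$, so $|V_1|=|V_2|=q$. Put all requests of the literals in~$V_j$
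into bin~$j$. By~\eqref{eq:key}, this is a feasible packing.

Conversely, take a feasible packing into two bins. By~(a), from time~$t$ to time
$t+1\le T$, the request of one literal is replaced, while the other $2q-1$ requests
stay active. By~\eqref{eq:key}, each bin holds $q$~active requests at both times,
so the new request lies in the same bin as the one it replaces. Thus all requests
of any one literal lie in the same bin. This defines a partition of~$V$, which
splits every~$L_t$ by~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the gap between two and three bins, as in the classical lower bound for
approximating bin packing~\cite{GJ79}. By Lemma~\ref{lem:red}, if $F$ is
satisfiable, then $(I(F),2)$ is a yes-instance of $\alpha$-gap DVBP. Otherwise
$\OPT(I(F))\ge3>2\alpha$, and it is a no-instance.

Suppose that a kernel as in the theorem exists, and let $K(F)$ be its output on
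$(I(F),2)$. Then formulas with the same image are equisatisfiable, and $K(F)$ has
length $\poly(n)$ because $h+\phi\le2n+4$. Proposition~\ref{prop:sat} gives
$\NP=\coNP$.
\end{proof}

\subsection{Non-existence of polynomial-size approximate kernels}\label{sec:approx}

Lemma~\ref{lem:red} also confirms \cite[Conjecture~3.3]{BMST} under a standard
complexity assumption.

\begin{theorem}\label{thm:approx}
Let $1\le\alpha<3/2$. Unless $\coNP\subseteq\NP/\poly$, there is no
$\alpha$-approximate kernel of size polynomial in $h+\phi$ for DVBP, even if the
inputs are restricted to $d=1$ and $\phi\le2$.
\end{theorem}

Following Lokshtanov et al.~\cite{LPRS17}, we turn an approximate kernel into an
\emph{oracle communication protocol}. In such a protocol, a polynomial-time player
holds the input and must decide it by talking to a computationally unbounded player
who does not see it. The \emph{cost} is the number of bits sent by the first
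player. A gap reduction from satisfiability was used in a similar way by Kratsch
and Kunz~\cite{KK23}, for approximate Turing kernels.

\begin{proposition}[Dell and van Melkebeek~\cite{DM14}]\label{prop:dm}
Let $w\ge3$ be an integer and $\varepsilon>0$. If satisfiability of $n$-variable
formulas with at most $w$~literals per clause has an oracle communication protocol
of cost $O(n^{w-\varepsilon})$, then $\coNP\subseteq\NP/\poly$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Suppose that there is an $\alpha$-approximate kernel of size $O((h+\phi)^c)$, where
$c\ge2$ is an integer. Given~$F$, the first player reduces $I(F)$ to~$I'$ and
sends~$I'$, at cost $O(n^c)$. The second player returns an optimal packing of~$I'$.
From it, the first player computes a packing of~$I(F)$ with at most
$\alpha\cdot\OPT(I(F))$ bins. By Lemma~\ref{lem:red} and $2\alpha<3$, this packing
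has at most two bins if and only if $F$ is satisfiable. Now apply
Proposition~\ref{prop:dm} with $w=c+1$ and $\varepsilon=1$.
\end{proof}

\section{Conclusion}

Unless $\NP=\coNP$, one resource, two flavors, and two bins already prevent
polynomial-size kernels for DVBP parameterized by $h+\phi$. The reason is
elementary: two almost full bins preserve a truth assignment for as long as
requests are replaced one at a time.

Our gap is an absolute ratio, as in the definitions and in the theorem and
conjecture of van Bevern et al. The instances in their proof additionally have many
bins. Ours do not, so our argument says nothing about asymptotic guarantees, such
as data reduction that may lose a factor $1+\varepsilon$ plus a constant number of
bins.

\end{document}
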